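# SOBOLEV AND DIFFERENTIABLE DEPENDENCE OF SOLUTIONS ON THE SCALARIZATION PARAMETER UNDER GROWTH OF ORDER LESS THAN TWO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sterna-Karwat showed that solutions of the Pascoletti–Serafini scalarization are locally Lipschitz in the parameter if the image of the problem is convex and the objective has a Lipschitz inverse. We extend her theorem to a scale of problems. It includes semiconcave problems on Banach spaces which have a Lipschitz marginal function and satisfy a uniform growth condition of order $\gamma<2$. For these the solution obeys, locally, a Sobolev estimate along segments with the best exponent $\gamma/(\gamma-1)$. It is Fréchet differentiable almost everywhere if the objective space is finite-dimensional. It is Fréchet differentiable on a dense set if that space is complete, spanned by the ordering cone, and smooth of power type greater than $\gamma$. Among Banach objective spaces, dense differentiability is guaranteed for some $\gamma>1$ exactly in the superreflexive ones.

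2020 *Mathematics subject classification*: 90C29, 90C31, 46G05, 46B20.

## 1. Introduction

The method of Pascoletti and Serafini [15] replaces the maximization of $f:X\to Y$ with respect to a cone $C$ by scalar problems with a parameter $(p,q)$. Sterna-Karwat [18, Theorem 4.1] proved that the solution is locally Lipschitz in $(p,q)$. Her principal assumptions are that $f(X)-C$ is convex and that $f$ has a Lipschitz inverse. She deduced differentiability almost everywhere in finite dimensions, and Hadamard differentiability on a dense set when $Y$ is a separable Banach space spanned by $C$ and the decision space is reflexive.

Lipschitz properties of the scalarizing function were later studied by Tammer and Zălinescu [19]. For smooth data, regularity of solutions follows from constraint qualifications and second-order conditions; see [4, 8, 14]. For nonsmooth data, a growth condition of order $\gamma$ gives Hölder continuity with exponent $1/\gamma$ [4, Chapter 4], which for $\gamma>1$ says nothing about derivatives. The closest differentiability result known to us is due to Ross and Witt Nyström [17]. In finite dimensions they show that the minimizer of $F(p,\cdot)$ is differentiable almost everywhere if $F(p,x)+a\|p\|^2-b\|x\|^2$ is convex for some $a\ge0$, $b>0$. That assumption neither implies nor follows from ours.

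In this paper we ask how far the Lipschitz inverse can be relaxed, particularly in infinite dimensions. Our hypotheses (Section 2) contain those of [18] as a special case with $\gamma=1$. They also cover semiconcave problems with growth of order $\gamma<2$, in which $f(X)-C$ need not be convex, $f$ need not be injective and the solution need not be Lipschitz. We prove a Sobolev estimate which is Lipschitz continuity when $\gamma=1$ (Section 4). For semiconcave problems in suitably smooth spaces we then obtain dense Fréchet differentiability, without separability or a reflexive decision space (Section 5). Finally we show that dense differentiability for some $\gamma>1$ characterizes superreflexivity of $Y$, and we find the exact range of $\gamma$ for Lebesgue spaces (Section 6).

## 2. Preliminaries

Let $Y,Z$ be real normed spaces, $B$ the closed unit ball of $Y$, and $C\subseteq Y$ a convex cone containing $0$. Let $X\subseteq Z$, $f:X\to Y$ and $A=f(X)-C$. A point $x\in X$ is *$C$-maximal* if $f(x')\in f(x)+C$ implies $f(x')=f(x)$. We give $E=Y\times\operatorname{span}C$ the sum norm and consider, for $w=(p,q)\in E$, the problem

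$P(w)$: maximize $t$, subject to $x\in X$ and $f(x)\in p+tq+C$.

As in [18] we write
$$m(w)=\sup\{t:p+tq\in A\},\qquad g(w)=p+m(w)q,\qquad S(w)=\{x\in X:f(x)\in g(w)+C\}.$$
Fix $w_0=(p_0,q_0)$. Our basic assumption is the following.

**(H0)** Near $w_0$ the function $m$ is finite and Lipschitz, and $S(w)\neq\emptyset$.

The condition on $m$ is automatic if $q_0\in\operatorname{int}C$ and $m(w_0)$ is finite (compare [19]). Indeed, let $q+\varepsilon B\subseteq C$ for all $q$ near $q_0$. For $w,w'$ near $w_0$, the inclusion $p+tq\in A$ gives
$$m(w')\ge t-\varepsilon^{-1}(1+|t|)\|w-w'\|.$$
Taking $w'=w_0$ and then $w=w_0$ shows that $m$ is locally bounded. The same inequality then shows that it is locally Lipschitz.

Since $f$ may fail to be invertible, we supplement it by a mapping $\chi:X\to Z_0$ into a Banach space. Let $1<\beta\le2$, $\gamma\ge1$, $M\ge0$ and $K>0$. In the following conditions $w,w'$ range over a neighbourhood of $w_0$.

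**(H1)** For $x_1,x_2\in X$ and $\theta_1,\theta_2\ge0$ with sum $1$, there is $x\in X$ such that $\chi(x)=\theta_1\chi(x_1)+\theta_2\chi(x_2)$ and
$$f(x)\in\theta_1f(x_1)+\theta_2f(x_2)+C+M\theta_1\theta_2\|\chi(x_1)-\chi(x_2)\|^\beta B.$$

**(H2)** For $x\in X$ and $x'\in S(w)$,
$$\|\chi(x)-\chi(x')\|^\gamma\le K\operatorname{dist}(f(x),g(w)+C).$$

**(H3)** For $x\in S(w)$ and $x'\in S(w')$,
$$\|x-x'\|\le K\big(\|g(w)-g(w')\|+\|\chi(x)-\chi(x')\|\big).$$

Two choices of $\chi$ are of special interest.

*The case $\chi=0$.* Here (H1) says that $A$ is convex, and (H2) is void. Suppose that the assumptions of [18, Theorem 4.1] hold. After a translation we may replace $Y$ by the affine hull of $A$. Then (H0) follows from [18, Proposition 3.1] and the closedness of $A$. The proof of that theorem shows that $f=g(w)$ on $S(w)$ and that $f$ has a Lipschitz inverse on a set containing these solutions, which gives (H3). Thus (H0)–(H3) hold with $\beta=2$ and $\gamma=1$.

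*The direct case.* By this we mean that $Z=Z_0$ is a Banach space and $\chi(x)=x$. Now (H3) is automatic. Condition (H1) says that $X$ is convex and $f$ is *semiconcave of order $\beta$*; we say *semiconcave* if $\beta=2$ and *concave* if $M=0$. It holds for the sum of a concave mapping and a mapping with a $(\beta-1)$-Hölder derivative.

In the direct case (H2) is the usual growth condition when $q_0\in\operatorname{int}C$. Indeed, if $q+\varepsilon B\subseteq C$ and $\varphi_w(x)=\sup\{t:f(x)\in p+tq+C\}$, then
$$\varepsilon\,(m(w)-\varphi_w(x))\le\operatorname{dist}(f(x),g(w)+C)\le\|q\|\,(m(w)-\varphi_w(x)).$$

In Sections 3–5 we assume (H0)–(H3). Choose $\rho>0$ and $L\ge1$ so that, on the ball of radius $2\rho$ about $w_0$, these conditions hold, $\|q\|\le L$, and $m$ and $g$ are $L$-Lipschitz.

By (H2) and (H3), $S(w)$ consists of one point $s(w)$. This point is $C$-maximal, since $f(x)\in f(s(w))+C$ implies $x\in S(w)$. Put $\sigma=\chi\circ s$ and $H=(KL)^{1/\gamma}$. Taking $x=s(w')$ in (H2) gives the classical estimate
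$$\|\sigma(w)-\sigma(w')\|\le H\|w-w'\|^{1/\gamma}.\tag{1}$$

Throughout, $r=\gamma/(\gamma-1)$, with $r=\infty$ if $\gamma=1$. A Banach space is called *$\beta$-smooth* if it has an equivalent norm such that $\|y+h\|+\|y-h\|\le2+c\|h\|^\beta$ whenever $\|y\|=1$. This property passes to finite products. By Pisier's theorem, every superreflexive space is $\beta$-smooth for some $\beta>1$ [16].

## 3. Dependence of optimal values on the parameter $(p,q)$

Given parameters $w_i=(p_i,q_i)$ and weights $\theta_i\ge0$ with sum $1$, a bar will denote the weighted mean. Thus $\bar w=\sum\theta_iw_i$, $\bar m=\sum\theta_im(w_i)$, and similarly for $\bar g$ and $\bar\sigma$. Let $\Theta=\sum_{i<j}\theta_i\theta_j\|w_i-w_j\|^2$.

**LEMMA 3.1.** *Suppose that $\|w_i-w_0\|<\rho$ for all $i$, that $\bar g+z\in A$, and that $L\Theta+\|z\|<\rho$. Then*
$$\|\bar g+z-g(\bar w)\|\le L\{m(\bar w)-\bar m+3L^2(\Theta+\|z\|)\}.$$

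**PROOF.** We have $\bar g+z=\bar p+z'+\bar m\bar q$, where
$$z'=z+\sum_{i<j}\theta_i\theta_j(m(w_i)-m(w_j))(q_i-q_j),\qquad\|z'\|\le L\Theta+\|z\|.$$
Hence $\bar m\le m(\bar p+z',\bar q)\le m(\bar w)+L\|z'\|$, and so
$$|m(\bar w)-\bar m|\le m(\bar w)-\bar m+2L\|z'\|.$$
It remains to use $\|\bar g+z-g(\bar w)\|\le\|z'\|+L|m(\bar w)-\bar m|$. ∎

**PROPOSITION 3.1.** *Put $\Gamma=3L^2(1+M)$, and let $W$ be a sufficiently small open ball about $w_0$. For two points of $W$ with arbitrary weights,*
$$H^{-\gamma}\|\bar\sigma-\sigma(\bar w)\|^\gamma\le m(\bar w)-\bar m+\Gamma\theta_1\theta_2\big(\|w_1-w_2\|^2+\|\sigma(w_1)-\sigma(w_2)\|^\beta\big).\tag{2}$$
*For three points of $W$ with equal weights,*
$$H^{-\gamma}\|\bar\sigma-\sigma(\bar w)\|^\gamma\le m(\bar w)-\bar m+\Gamma\Big(\max_{i,j}\|w_i-w_j\|^2+\max_{i,j}\|\sigma(w_i)-\sigma(w_j)\|^\beta\Big).\tag{3}$$

**PROOF.** Let $d=\max_{i,j}\|\sigma(w_i)-\sigma(w_j)\|$. For two points, (H1) provides $x\in X$ and $z\in Y$ with
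$$\chi(x)=\bar\sigma,\qquad f(x)\in\bar g+z+C,\qquad\|z\|\le M\theta_1\theta_2d^\beta.$$
For three points, two applications of (H1) give the same with $\|z\|\le(\frac16+\frac29)Md^\beta$.

In both cases $\bar g+z\in A$ and
$$\operatorname{dist}(f(x),g(\bar w)+C)\le\|\bar g+z-g(\bar w)\|.$$
By (1), Lemma 3.1 applies when $W$ is small. Now use (H2) at $\bar w$. ∎

We take $W$ so small that $\operatorname{diam}\sigma(W)\le1$. Then (2) and (3) remain true when $\beta$ is decreased.

With $\gamma=1$ and without its last term, (2) would make $\sigma$ a delta-convex mapping in the sense of Veselý and Zajíček [20], controlled by a multiple of $-m$. We borrow from them the idea of transferring regularity from the control function to the mapping.

## 4. Sobolev dependence of solutions on the parameter $(p,q)$

Let $\phi$ map an interval into a normed space. For a finite set of nodes $T=\{t_0<\dots<t_n\}$, let $\phi_T$ be the piecewise affine interpolant, and put
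$$N_T(\phi)=\|\phi_T'\|_{L^r[t_0,t_n]},\qquad V_r(\phi)=\sup_TN_T(\phi).$$
This is the variation of F. Riesz. For a finite-dimensional range it is finite exactly when $\phi$ is absolutely continuous with derivative in $L^r$. For any range, $V_\infty$ is the Lipschitz constant. For $a<t<b$ we write
$$J\phi=\frac{b-t}{b-a}\phi(a)+\frac{t-a}{b-a}\phi(b)-\phi(t),\qquad\lambda=\frac{(t-a)(b-t)}{b-a}.$$

The next proof uses adaptive subdivision, in the spirit of Birman and Solomyak [3].

**LEMMA 4.1.** *Let $1\le\gamma<2$, and let $\mu_1,\dots,\mu_{n-1}\ge0$ have sum $\mu$. Suppose that*
$$\|J\phi\|^\gamma\le\lambda\sum_{a<t_i<b}\mu_i$$
*for all nodes $a<t<b$. Then, with $c_\gamma=(1-2^{1-2/\gamma})^{-1}$,*
$$N_T(\phi)\le N_{\{t_0,t_n\}}(\phi)+c_\gamma\mu^{1/\gamma}.$$

**PROOF.** Call the sum of the $\mu_i$ over the interior nodes of an interval its mass. An interval with interior nodes can be split at one of them so that each part has at most half its mass: take the first node at which the partial sum reaches half the mass.

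Start from $[t_0,t_n]$, and at each stage split in this way every interval which has interior nodes. Let $\phi_k$ interpolate $\phi$ at the end points present at stage $k$. Eventually $\phi_k=\phi_T$.

At stage $k$ at most $2^k$ intervals are split, each of mass at most $2^{-k}\mu$. If $[a,b]$ is split at $t$, then $\phi_{k+1}-\phi_k$ vanishes at $a$ and $b$ and equals $-J\phi$ at $t$. Since $r>2$ and $\lambda^{-1}=(t-a)^{-1}+(b-t)^{-1}$, its derivative has norm in $L^r[a,b]$ equal to
$$\|J\phi\|\big((t-a)^{1-r}+(b-t)^{1-r}\big)^{1/r}\le\|J\phi\|\lambda^{-1/\gamma}\le(2^{-k}\mu)^{1/\gamma}.$$
The same bounds hold for $r=\infty$. Therefore
$$\|\phi_{k+1}'-\phi_k'\|_{L^r}\le2^{k/r}(2^{-k}\mu)^{1/\gamma}=2^{k(1-2/\gamma)}\mu^{1/\gamma},$$
and we sum over $k\ge0$. ∎

**THEOREM 4.1.** *Let (H0)–(H3) hold with $\beta=2$ and $1\le\gamma<2$. Then there are a ball $W$ about $w_0$ and a number $R$ such that, on every segment in $W$ parametrized by length,*

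(a) *$V_r(s)\le R$;*

(b) *the distributional second derivative of $m$ is a measure of total variation at most $2L+1$.*

**PROOF.** Put $R_0=H(1+c_\gamma(2L+1)^{1/\gamma})$. Since $r>2$, we may take the ball of Proposition 3.1 with diameter $\delta$ so small that
$$4\Gamma(\delta+4R_0^2\delta^{1-2/r})\le1.\tag{4}$$
On a segment $w+te$ with $\|e\|=1$, let $\phi(t)=\sigma(w+te)$ and $v(t)=-m(w+te)$. Given $T$, let $d_i$ be the jump of $v_T'$ at the interior node $t_i$, and put
$$\nu_i=\Gamma\int_{t_{i-1}}^{t_{i+1}}(1+\|\phi_T'\|^2),\qquad\mu_i=d_i+2\nu_i.$$

Take nodes $a<t<b$. The corresponding weights in (2) satisfy $\theta_1\theta_2=\lambda/(b-a)$, and
$$\|\phi(b)-\phi(a)\|^2\le(b-a)\int_a^b\|\phi_T'\|^2.$$
Hence (2) gives
$$H^{-\gamma}\|J\phi\|^\gamma\le Jv+\lambda\sum_{a<t_i<b}\nu_i.\tag{5}$$
For three consecutive nodes $Jv=\lambda d_i$, so (5) implies $d_i\ge-\nu_i$. Thus $d_i^+\le d_i+\nu_i$ and $|d_i|\le\mu_i$.

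In general $Jv/\lambda$ is the mean of $v_T'$ on $[t,b]$ minus its mean on $[a,t]$. It is therefore at most $\sum_{a<t_i<b}d_i^+$. By (5), Lemma 4.1 applies to $\phi/H$, and together with (1) it yields
$$N_T(\phi)\le H(1+c_\gamma\mu^{1/\gamma}),\qquad\mu=\sum\mu_i.\tag{6}$$
On the other hand $\sum d_i\le2L$, so Hölder's inequality gives
$$\mu\le2L+4\Gamma\big(\delta+\delta^{1-2/r}N_T(\phi)^2\big).\tag{7}$$

We now prove that $N_T(\phi)\le R_0$, by induction on the number of nodes. For two nodes (1) gives $N_T(\phi)\le H$. For more nodes, remove the last one. The induction hypothesis and (1) give $N_T(\phi)\le R_0+H\le2R_0$. Then $\mu\le2L+1$ by (4) and (7), and (6) improves the bound to $N_T(\phi)\le R_0$.

By (H3), assertion (a) holds with $R=K(L\delta^{1/r}+R_0)$. We have also shown that $\sum|d_i|\le2L+1$ for every $T$. Hence
$$\Big|\int v_T\,\zeta''\Big|\le(2L+1)\|\zeta\|_\infty$$
for test functions $\zeta$ supported in $]t_0,t_n[$. Letting the mesh tend to zero proves (b). ∎

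For $\chi=0$ and $\gamma=1$, part (a) recovers [18, Theorem 4.1]. For $\gamma>1$, the classical Hölder estimate corresponds to using only two nodes in (a).

## 5. Differentiable dependence of solutions on the parameter $(p,q)$

When $\gamma>1$ the solution need not be Lipschitz, so theorems of Rademacher type do not apply to it. We show instead that a one-sided estimate for $m$ at a single point forces differentiability there. For fixed $w\in W$, write
$$\Delta(h)=\sigma(w+h)-\sigma(w),\qquad\Omega(t)=\sup_{\|h\|\le t}\|\Delta(h)\|.$$

**LEMMA 5.1.** *Let $\kappa=\beta/\gamma>1$. Suppose that there are $\xi\in E^*$ and $c_0\ge0$ such that, for all small $t$ and all $\|h\|\le t$,*
$$m(w+h)\ge m(w)+\xi(h)-c_0\big(t^\beta+\Omega(2t)^\beta\big).\tag{8}$$
*Then $\Delta(h)=Dh+O(\|h\|^\kappa)$ for some bounded linear operator $D:E\to Z_0$.*

**PROOF.** Let $h_1+h_2+h_3=0$ and $\|h_i\|\le t$. Apply (3) to the points $w+h_i$ and use (8). The linear terms cancel, leaving
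$$\|\Delta(h_1)+\Delta(h_2)+\Delta(h_3)\|\le c_1\big(t^\kappa+\Omega(2t)^\kappa\big).\tag{9}$$
The triples $(h,h,-2h)$ show that $a_n=\Omega(2^{-n})$ satisfies, for large $n$,
$$a_{n+1}\le\tfrac12a_n+c_1\big(2^{-n\kappa}+a_{n-1}^\kappa\big).\tag{10}$$

Choose $\alpha\in\,]1/\kappa,1[$ and put $b_n=2^{n\alpha}a_n$. Since $a_n\to0$ by (1), we obtain
$$b_{n+1}\le2^{\alpha-1}b_n+o(1)\,b_{n-1}+o(1).$$
As $2^{\alpha-1}<1$, the sequence $(b_n)$ is bounded. Substituting this into (10) gives
$$2^{n+1}a_{n+1}\le2^na_n+O(2^{n(1-\alpha\kappa)}).$$
The errors are summable, so $\Omega(t)=O(t)$. Consequently the right side of (9) is $O(t^\kappa)$.

We finish by the method of Hyers [11]. Put $D_nh=(-2)^n\Delta((-2)^{-n}h)$. Applying (9) to $(k,k,-2k)$ with $k=(-2)^{-n-1}h$ gives
$$\|D_{n+1}h-D_nh\|\le c_2\,2^{n(1-\kappa)}\|h\|^\kappa$$
whenever $2^{-n}\|h\|$ is small. Since $Z_0$ is complete, $Dh=\lim D_nh$ exists for every $h$, and $\Delta(h)-Dh=O(\|h\|^\kappa)$.

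Passing to the limit in (9) shows that $Dh_1+Dh_2+Dh_3=0$ whenever $h_1+h_2+h_3=0$. Thus $D$ is additive. Being bounded near $0$, it is continuous and linear. ∎

**THEOREM 5.1.** *Let $Y$ be finite-dimensional and let the assumptions of Theorem 4.1 hold. Then $\sigma$ is Fréchet differentiable at almost every point of $W$, with remainder $O(\|h\|^{2/\gamma})$. In the direct case, and also whenever $Z$ is finite-dimensional, $s$ is Fréchet differentiable almost everywhere in $W$ and $\|s'\|\in L^r(W)$.*

**PROOF.** By Theorem 4.1(b) and Fubini's theorem, $\partial_e^2m$ is a finite measure on $W$ for every $e$. By polarization, $\nabla m$ has bounded variation.

A function of bounded variation has, at almost every point, an affine approximation whose mean error on balls of radius $t$ is $o(t)$ [1, Theorem 3.83]. So for almost every $w$ there is $\xi\in E^*$ such that the mean of $\|\nabla m(w+h)-\xi\|$ over $\|h\|\le t$ is $O(t)$. Fix such a point and put $\psi(h)=m(w+h)-m(w)-\xi(h)$. For almost every small $h$,
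$$\psi(h)=\int_0^1(\nabla m(w+uh)-\xi)(h)\,du.$$
Hence the mean of $|\psi|$ over $\|h\|\le t$ is $O(t^2)$.

For $\|h\|,\|k\|\le t$, the nonnegativity of the right side of (2) gives
$$\psi(h)\ge\tfrac12\big(\psi(h+k)+\psi(h-k)\big)-\Gamma\big(t^2+\Omega(2t)^2\big).$$
Averaging over $\|k\|\le t$ yields (8) with $\beta=2$. Lemma 5.1 now proves the first assertion.

In the direct case $s=\sigma$. In general, (H3) gives $\|s(w+h)-s(w)\|=O(\|h\|)$ at almost every $w$. For finite-dimensional $Z$ this implies differentiability almost everywhere, by Stepanov's theorem [9, 3.1.9].

Finally, fix a unit vector $e$. On almost every segment parallel to $e$, the derivatives of the interpolants of $s$ converge almost everywhere to $s'(\cdot)e$ as the mesh tends to zero. By Fatou's lemma this function has $L^r$-norm at most $R$ on the segment. We apply Fubini's theorem and let $e$ run through a basis. ∎

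**THEOREM 5.2.** *Let $1\le\gamma<\beta\le2$, and let $Y$ be a $\beta$-smooth Banach space with $\operatorname{span}C=Y$. Assume (H0)–(H3), with (H1) of order at least $\beta$. Then, at every point of a dense subset of a neighbourhood of $w_0$, both $g$ and $\sigma$ are Fréchet differentiable, with remainders $O(\|h\|^\beta)$ and $O(\|h\|^{\beta/\gamma})$ respectively. In the direct case, therefore, $s$ is Fréchet differentiable on this dense set.*

**PROOF.** We use the following theorem of Borwein and Preiss [6]. If $m$ is a continuous real function on an open subset of a $\beta$-smooth Banach space, then at every point $w$ of a dense subset there is a continuous linear functional $\xi$ with
$$m(w+h)\ge m(w)+\xi(h)-O(\|h\|^\beta).$$
We apply it on $W\subseteq Y\times Y$. At such a point (8) holds, and Lemma 5.1 gives the assertion about $\sigma$.

In particular $\Omega(t)=O(t)$, so (2) gives
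$$m(w+h)\le2m(w)-m(w-h)+O(\|h\|^\beta)\le m(w)+\xi(h)+O(\|h\|^\beta).$$
Thus $m$, and hence $g$, is differentiable at $w$ with remainder $O(\|h\|^\beta)$. ∎

## 6. Limits of differentiable dependence

We now show that the restrictions on $\gamma$ and $Y$ are needed even for linear objectives. In this section $Y$ is a Banach space of dimension at least two, and $1<\gamma\le2$ unless stated otherwise. After an equivalent renorming, $Y=Y_1\times\mathbf R$ with the sum norm, where $Y_1$ is any chosen closed hyperplane. Let $B_1$ be the closed unit ball of $Y_1$.

A mapping $\phi$ from $B_1$ into a Banach space $Z_1$ will be called *admissible* if it is Hölder with exponent $1/\gamma$ and there is a Lipschitz function $v$ on $B_1$ such that
$$\Big\|\sum\theta_i\phi(y_i)-\phi(\bar y)\Big\|^\gamma\le\sum\theta_iv(y_i)-v(\bar y)\tag{11}$$
for all finite convex combinations $\bar y=\sum\theta_iy_i$.

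**LEMMA 6.1.** *Let $\phi$ be admissible. There is a problem satisfying (H0)–(H3) in the direct case, with $Z=Y\times Z_1$, with $X$ closed, bounded and convex, $f$ continuous and linear, and $q_0\in\operatorname{int}C$, which has the following properties.*

(a) *For small $y\in Y_1$, the $Z_1$-component of $s((y,0),q_0)$ is $\phi(y)$.*

(b) *If $s$ is Fréchet differentiable at a point near $w_0$, then so is $\phi$ at an interior point of $B_1$.*

(c) *Let $Z_1=\ell_2$ and let each coordinate $\phi_n$ be Lipschitz. If $s$ is Gâteaux differentiable at a point near $w_0$, then at some interior point of $B_1$ all the $\phi_n$ have Gâteaux derivatives, with norms bounded in $n$.*

**PROOF.** Let $\Lambda$ be a Lipschitz constant of $v$. Let $X$ be the closed convex hull of the points $x^y=(y,-v(y),\phi(y))$, $y\in B_1$. Put
$$f(y,t,z)=(y,t),\qquad C=\{(y,t):t\ge(\Lambda+1)\|y\|\},\qquad p_0=0,\quad q_0=(0,1).$$
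By (11), every $x=(y',t,z)\in X$ satisfies
$$\|z-\phi(y')\|^\gamma\le-t-v(y').\tag{12}$$
It follows that the part of $A$ over $B_1$ is $\{(y,t):t\le-v(y)\}$. So $m(w_0)$ is finite and $m$ is Lipschitz near $w_0$. Since $g(w)$ is a boundary point of $A$, it equals $f(x^{y(w)})$ for some $y(w)$ near $0$. This proves (H0). Condition (H1) holds with $M=0$.

To prove (H2), let $y=y(w)$ and suppose that $f(x)=f(x^y)+c+\zeta$ with $c=(c_1,c_2)\in C$. By (12),
$$(\Lambda+1)\|c_1\|\le c_2\le v(y)-v(y')+\|\zeta\|\le\Lambda\|c_1\|+(\Lambda+1)\|\zeta\|.$$
Hence $\|f(x)-f(x^y)\|=O(d)$, uniformly in $x$ and $w$, where $d=\operatorname{dist}(f(x),g(w)+C)$. By (12) and the Hölder continuity of $\phi$, we have $\|z-\phi(y)\|^\gamma=O(d)$. As $X$ is bounded, $\|x-x^y\|^\gamma=O(d)$. Thus $s(w)=x^{y(w)}$, and both (H2) and (a) follow.

Now let $s$ be Gâteaux differentiable at $w=(p,q)$, and denote the $Y_1$-components of $p,q$ by $p_1,q_1$. Consider
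$$\Phi(k)=y(p+(k,0),q)=p_1+k+m(p+(k,0),q)\,q_1,\qquad k\in Y_1.$$
For $w$ near $w_0$ the vector $q_1$ is small, so $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz near $0$. Both $\Phi$ and $\phi\circ\Phi$ are Gâteaux differentiable at $0$. The operator $U=\Phi'(0)$ is invertible, with $\|U^{-1}\|\le2$.

By the contraction principle $\Phi$ has a local Lipschitz inverse. In the Fréchet case this inverse is Fréchet differentiable at $y=\Phi(0)$, which gives (b). In case (c) we have $\phi_n(y+tUk)=\phi_n(\Phi(tk))+o(t)$. Hence $\phi_n$ has the Gâteaux derivative $(\phi_n\circ\Phi)'(0)U^{-1}$ at $y$, of norm at most $2\|s'(w)\|$. ∎

**LEMMA 6.2.** *Let $a_n,b_n$ be convex functions on $B_1$ such that*
$$\sum_n\big(|a_n(y)-a_n(y')|+|b_n(y)-b_n(y')|\big)\le c\|y-y'\|.$$
*Suppose that $\psi_n=a_n-b_n$ has oscillation at most $\delta_n$, where $\delta_n>0$. Then the functions $\phi_n=\delta_n^{-1/r}(\psi_n-\psi_n(0))$ are the coordinates of an admissible mapping into $\ell_2$.*

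**PROOF.** If $|u|\le\delta_n$, then $|\delta_n^{-1/r}u|^\gamma\le|u|$. Apply this to $u=\psi_n(y)-\psi_n(y')$ and to $u=\sum\theta_i\psi_n(y_i)-\psi_n(\bar y)$. In the second case $|u|$ is at most the corresponding expression for $a_n+b_n$. Summing over $n$ and using $\|\cdot\|_2\le\|\cdot\|_\gamma$, we obtain the Hölder estimate and (11), with $v=\sum_n(a_n+b_n-a_n(0)-b_n(0))$. ∎

**PROPOSITION 6.1.** *For $1<\gamma<2$, the exponent $r$ in Theorem 4.1 cannot be increased, even if $Y=\mathbf R^2$.*

**PROOF.** Take $\varepsilon_n=2^{-n^2}$, $a_n(y)=2^{-n}y^+$, $b_n(y)=2^{-n}(y-\varepsilon_n)^+$ and $\delta_n=2^{-n}\varepsilon_n$. Then $\phi_n$ has slope $2^{-n/\gamma}\varepsilon_n^{-1/r}$ on $[0,\varepsilon_n]$. For $\tau>r$, the $L^\tau$-norm of this slope is $2^{-n/\gamma}\varepsilon_n^{1/\tau-1/r}$, which tends to infinity. Apply Lemmas 6.2 and 6.1(a). ∎

Part (a) of the next theorem uses alternate levels of a tree, a device which appears in Cepedello Boiso's work on differences of convex functions [7]. Part (b) is in the spirit of the nonsmooth convex functions on sequence spaces in [5]. The mappings used in (c) and (d) are classical examples of nondifferentiability [2, 10].

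**THEOREM 6.1.** *In each of the following cases there is a problem as in Lemma 6.1, with growth of order $\gamma$, whose solution $s$ is Fréchet differentiable at no point near $w_0$:*

(a) *$Y$ is not superreflexive;*

(b) *there are $\xi_n\in Y^*$ with $\sum|\xi_n(y)|\le\|y\|$ for all $y$ and $\sum\|\xi_n\|^r=\infty$;*

(c) *$Y$ has a quotient isomorphic to $\ell_\gamma$;*

(d) *$\gamma=2$.*

*In cases (a) and (b), $s$ is not even Gâteaux differentiable at any point near $w_0$.*

**PROOF.** (a) The space $Y_1$ is not superreflexive. Let $N$ be even. By James's theorem [12; see also 16], there are $y_j\in B_1$ and functionals $\xi_i$ of norm at most $1$, for $1\le i,j\le2^N$, such that $\xi_i(y_j)=\frac12$ for $i\le j$ and $\xi_i(y_j)=0$ for $i>j$.

For $0\le k\le N$, divide the indices into $2^k$ equal consecutive blocks, said to be of level $k$. Let $\xi_I$ be the mean of the $\xi_i$ over a block $I$. If $I=\{i+1,\dots,j\}$ has higher level than $I'$, evaluate at $y_j-y_i$, where $y_0=0$. The functional $\xi_I$ gives $\frac12$, while $\xi_{I'}$ gives at most $\frac14$. Hence
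$$\|\xi_I-\xi_{I'}\|\ge\tfrac18\quad\text{for blocks of different levels.}\tag{13}$$

Define convex $1$-Lipschitz functions by
$$u_k=\max_{I\text{ of level }k}\xi_I-\frac{3k}N,\qquad a=\max_{k\text{ even}}u_k,\qquad b=\max_{k\text{ odd}}u_k.$$
For $k<N$, each $\xi_I$ of level $k$ is the mean of two functionals of level $k+1$, so $u_{k+1}\ge u_k-3/N$. Also $u_N<u_0$ on $B_1$. Thus both maxima are attained at levels below $N$, and $|a-b|\le3/N$ on $B_1$.

Suppose that $a-b$ has a Gâteaux derivative $\xi$ at some point. For every $h$ we then have $\xi(h)=\xi_I(h)-\xi_{I'}(h)$ for some $I$ of even level and $I'$ of odd level. A real vector space is not a finite union of proper subspaces, so $\xi=\xi_I-\xi_{I'}$ for one such pair. By (13), $\|\xi\|\ge\frac18$.

Carry out this construction with $N=2^{n^2}$ for each $n\ge1$. Apply Lemma 6.2 with $a_n=2^{-n}a$, $b_n=2^{-n}b$ and $\delta_n=6\cdot2^{-n}/N$. Wherever $\phi_n$ has a Gâteaux derivative, its norm is at least
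$$\tfrac18\,2^{-n/\gamma}\big(2^{n^2}/6\big)^{1/r}.$$
This tends to infinity, and Lemma 6.1(c) applies.

(b) Since $\sum|\xi_n(q_0)|<\infty$, the restrictions of the $\xi_n$ to $Y_1$ have the same two properties. We keep only the nonzero restrictions. Choose $\varepsilon_n>0$ with $\sum\varepsilon_n=\infty$ and $\varepsilon_n/\|\xi_n\|^r\to0$. In Lemma 6.2 take
$$a_n=(\xi_n+\varepsilon_n)^+,\qquad b_n=(\xi_n-\varepsilon_n)^+,\qquad\delta_n=2\varepsilon_n.$$
Every $y$ satisfies $|\xi_n(y)|<\varepsilon_n$ for infinitely many $n$. For these $n$ we have $\phi_n'(y)=(2\varepsilon_n)^{-1/r}\xi_n$, and the norms are unbounded. Again Lemma 6.1(c) applies.

(c) We may choose $Y_1$ so that there is a bounded linear surjection $Q:Y_1\to\ell_\gamma$. Let $\phi(y)=(Qy)^+$, taken coordinatewise, and $v(y)=\|Qy\|^\gamma$. For real numbers $t_i$, put $a=\sum\theta_it_i^+$ and $b=\sum\theta_it_i^-$. Then
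$$\Big(\sum\theta_it_i^+-\bar t^{\,+}\Big)^\gamma=\min(a,b)^\gamma\le a^\gamma+b^\gamma-|a-b|^\gamma\le\sum\theta_i|t_i|^\gamma-|\bar t|^\gamma.$$
Summation over the coordinates gives (11). Being Lipschitz, $\phi$ is admissible.

Given $y$, let $t_n=2|(Qy)_n|+1/n$, so that $t_n\to0$. By the open mapping theorem there are $h_n$ with $Qh_n=t_ne_n$ and $\|h_n\|=O(t_n)$. Since
$$\|\phi(y+h_n)+\phi(y-h_n)-2\phi(y)\|\ge t_n/2,$$
the mapping $\phi$ is nowhere Fréchet differentiable. Apply Lemma 6.1(b).

(d) The function $F(t)=\sum_{n\ge0}2^{-n}\cos(2^nt)$ is Hölder with exponent $\frac12$ and has a finite derivative at no point [10]. If $V=\sum\theta_it_i^2-\bar t^{\,2}$, Taylor's formula gives
$$\Big|\sum\theta_iF(t_i)-F(\bar t)\Big|\le\sum_n\min(2^{1-n},2^{n-1}V)\le c\sqrt V.$$
Hence, for a nonzero $\xi\in Y_1^*$, the function $\phi=F\circ\xi$ is admissible with $v=c^2\xi^2$. Apply Lemma 6.1(b). ∎

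Since $F$ has unbounded variation on every interval, Theorem 4.1 also fails for $\gamma=2$.

Call an order $\gamma\ge1$ *sufficient for $Y$* if $s$ is Fréchet differentiable on a dense subset of a neighbourhood of $w_0$ for every concave problem which satisfies (H0)–(H3) in the direct case and has $\operatorname{span}C=Y$.

**COROLLARY 6.1.** *Let $Y$ be a Banach space of dimension at least two.*

(a) *Some $\gamma>1$ is sufficient for $Y$ if and only if $Y$ is superreflexive. The same holds with Hadamard or Gâteaux derivatives in the definition.*

(b) *If $Y=\ell_\tau$ or $L^\tau[0,1]$, where $1<\tau<\infty$, then $\gamma$ is sufficient if and only if $\gamma<\min(\tau,2)$.*

(c) *Let $Y$ be a UMD space, and let $\beta_Y$ be the supremum of those $\beta\le2$ for which it is $\beta$-smooth. Then every $\gamma<\beta_Y$ is sufficient, and no $\gamma>\beta_Y$ is.*

*These statements remain true with semiconcave problems in place of concave ones.*

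**PROOF.** The positive assertions follow from Theorem 5.2, Pisier's theorem, and the $\min(\tau,2)$-smoothness of Lebesgue spaces.

The sets $X$ in Theorem 6.1 are bounded, so growth of one order implies growth of every larger order. The negative assertion in (a) now follows from Theorem 6.1(a). That in (b) follows from Theorem 6.1(c) and (d), since $L^\tau[0,1]$ has $\ell_\tau$ as a quotient.

In (c), Theorem 6.1(d) lets us assume $\beta_Y<\gamma<2$. Put $\tau=\beta_Y/(\beta_Y-1)$, so that $\tau>r$. A UMD space is $\beta$-smooth exactly when its dual has cotype $\beta/(\beta-1)$ [16]. Thus $\tau$ is the infimum of the cotypes of $Y^*$. By the Maurey–Pisier theorem [13], for every $n$ there are $e_1,\dots,e_n\in Y^*$ such that
$$\|t\|_\tau\le\Big\|\sum t_ie_i\Big\|\le2\|t\|_\tau\qquad(t\in\mathbf R^n).$$
For $j\ge1$, the functionals $\xi_i=2^{-j-1}n^{-1/\tau}e_i$ satisfy $\sum_i|\xi_i(y)|\le2^{-j}\|y\|$. They also satisfy $\sum_i\|\xi_i\|^r\ge1$ if $n$ is large. Taking one such family for each $j$, we are in case (b) of Theorem 6.1. ∎

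## 7. Conclusions

For semiconcave problems with a Lipschitz marginal function, differentiable dependence does not require Lipschitz dependence. How large the order of growth may be is governed by the geometry of the objective space. In Euclidean and Hilbert spaces of dimension at least two, exactly the orders below $2$ are sufficient. In a Banach space which is not superreflexive, no order above $1$ guarantees even one point of Gâteaux differentiability near $w_0$.

Two restrictions remain. For a general $\chi$, Theorem 5.2 differentiates $\chi\circ s$, and we have drawn that conclusion for $s$ itself only in the direct case. For superreflexive spaces without the UMD property, Theorems 5.2 and 6.1 bound the supremum of the sufficient orders from both sides, but we have not shown that the bounds agree.
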